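# A Short Convergence Proof for Event-Based Distributed Q-Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the two convergence theorems of Jarne Ornia and Mazo for event-based distributed Q-learning (*EBd-Q*), in which agents send a sample to a central learner only if its temporal difference error is large. The proof rests on one inequality: the gap between the upper and lower limits of the iterates is at most $\gamma$ times itself, whichever state-action pairs are updated. For deterministic transitions we obtain a limit within $\epsilon/(1-\gamma)$ of the optimal $Q$ function, where $\epsilon$ is the triggering threshold and $\gamma$ the discount. For stochastic transitions, under the stationarity assumption of the original work, the only further tool is the convergence of $L^2$-bounded martingales. We also show that the deterministic error bound is false at the endpoint $\rho=1$ of the relative threshold, which the original statement allows, and we prove it for every other value.

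## 1 Introduction

Q-learning computes optimal policies for a Markov Decision Process (MDP) from sampled transitions. Its convergence has been proved through an auxiliary action-replay process [17, 14], through general theorems on asynchronous stochastic approximation [7, 16, 9], and through differential equations [4]. These results reach the optimal $Q$ function by assuming that the learning rates applied to each state-action pair have infinite sum.

When many agents explore in parallel and report to one learner [12], sending every sample is costly. Event-triggered control [15] suggests communicating only when an error signal crosses a threshold. Jarne Ornia and Mazo [8] applied this idea to the samples of distributed Q-learning, and Er and Muehlebach [5] later applied it to the exchange of $Q$ tables. The trigger in [8] depends on the current estimate, so some pairs may stop being updated, and one does not know in advance which.

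There are two convergence theorems in [8], and we know of no other proof of either. For deterministic MDPs, the argument there treats finitely and infinitely many communication events separately. The second case uses a one-step contraction of the Bellman residual, which fails when only some pairs are updated (Section 5). For stochastic MDPs, the argument checks that the mean update is a contraction. Passing from this to almost sure convergence requires a stochastic approximation theorem such as those in [7, 16], which is where the difficulty lies.

### 1.1 Main Contribution

We derive both theorems from one lemma, by proving that the iterates converge *before* looking at the trigger. The trigger then only has to be evaluated at the limit, at a single pair. We need no distinction according to the number of events and no decay estimate for the residual. We also need no stochastic approximation theorem, nor the action-replay process or the induction over shrinking error bounds used in the classical proofs. Appendix A contains the whole argument.

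Several ingredients are borrowed. Comparing upper and lower limits through a monotone operator is the method of Barles and Perthame [1] and Barles and Souganidis [2] for viscosity solutions. Treating noise through the tails of a convergent series is standard [10], and appears for Q-learning in [3]. The bound on the iterates is the usual induction [6], and the step from a residual bound to an error bound is the classical one also used in [8]. The closest treatment of neglected coordinates that we know is in the analysis of prioritized sweeping [11, 13], where states updated finitely often are frozen and the others are analysed with those values fixed. Our lemma needs no such restricted problem, and it allows noise and summable learning rates.

## 2 Preliminaries

We write $\|\cdot\|_\infty$ for the sup-norm and *a.s.* for almost surely. Inequalities and limits of functions are taken coordinatewise. Apart from Banach's fixed point theorem, we quote only the following result [18, Theorem 12.1].

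**Martingale convergence.** Let $(\mathcal F_t)$ be a filtration. If $d_t$ is $\mathcal F_{t+1}$-measurable, $E[d_t\mid\mathcal F_t]=0$ and $\sum_t E[d_t^2]<\infty$, then $\sum_t d_t$ converges a.s.

### 2.1 MDPs and Q-Learning

**Definition 1.** An *MDP* consists of finite sets $\mathcal S$ of states and $\mathcal A$ of actions, transition probabilities $P_{ss'}(a)$, and a reward function $r$ on $\mathcal X:=\mathcal S\times\mathcal A$. It is *deterministic* if every $P_{ss'}(a)$ is $0$ or $1$.

Fix a discount $\gamma\in(0,1)$. The Bellman operator of a transition function $P$ acts on functions $Q:\mathcal X\to\mathbb R$ by
$$
H_PQ(s,a):=r(s,a)+\gamma\sum_{s'}P_{ss'}(a)\max_{a'}Q(s',a').
$$
For every constant $\delta$, the definition gives
$$
Q\le Q'+\delta\quad\Longrightarrow\quad H_PQ\le H_PQ'+\gamma\delta. \tag{1}
$$
In particular $H_P$ is a $\gamma$-contraction in the sup-norm. Its unique fixed point is the optimal function $Q^*$.

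### 2.2 Distributed Q-Learning

**Definition 2.** A *distributed Q-learning* (d-Q) system has $N$ agents and a learner that stores a table $\hat Q_t$, starting from a given $\hat Q_0$. At time $t$, agent $i$ visits a pair $(s_i,a_i)$ and observes a sample $u_i=(s_i,a_i,r(s_i,a_i),s_i')$, whose temporal difference (TD) error is
$$
\hat\Delta_t(u_i):=r(s_i,a_i)+\gamma\max_{a'}\hat Q_t(s_i',a')-\hat Q_t(s_i,a_i).
$$
Let $\mathcal N_t(x)$ be the set of agents that visit $x\in\mathcal X$ at time $t$ and transmit their sample. With learning rates $\alpha_t(x)\in[0,1]$, the learner sets
$$
\hat Q_{t+1}(x)=\hat Q_t(x)+\frac{\alpha_t(x)}{n_t(x)}\sum_{i\in\mathcal N_t(x)}\hat\Delta_t(u_i). \tag{2}
$$

We allow any normalisation with $\max\{1,|\mathcal N_t(x)|\}\le n_t(x)\le N$. Thus it does not matter whether the learner divides by the number of senders or by the number of agents in the given state.

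Let $\mathcal V(x)$ be the set of times at which some agent visits $x$, and let $\mathcal T(x)\subseteq\mathcal V(x)$ be the set of times with $\mathcal N_t(x)\neq\emptyset$. The *effective rate* $\eta_t(x):=\alpha_t(x)|\mathcal N_t(x)|/n_t(x)$ satisfies
$$
\alpha_t(x)/N\le\eta_t(x)\le\alpha_t(x)\quad\text{if } t\in\mathcal T(x),\qquad \eta_t(x)=0\quad\text{otherwise}. \tag{3}
$$
Let $\Phi_t(x)$ be the average of the targets $r(x)+\gamma\max_{a'}\hat Q_t(s_i',a')$ over $i\in\mathcal N_t(x)$, or $0$ if this set is empty. Then (2) reads
$$
\hat Q_{t+1}(x)=(1-\eta_t(x))\,\hat Q_t(x)+\eta_t(x)\,\Phi_t(x). \tag{4}
$$
Put $M:=\max\{\|\hat Q_0\|_\infty,\ \|r\|_\infty/(1-\gamma)\}$. Since $\|r\|_\infty+\gamma M\le M$, induction in (4) gives
$$
\|\hat Q_t\|_\infty\le M\quad\text{and}\quad\|\Phi_t\|_\infty\le M\qquad\text{for all }t. \tag{5}
$$

Both theorems of [8] assume the conditions of Watkins and Dayan [17]: the rates used at each pair have infinite sum and finite sum of squares. For deterministic MDPs we need only the following part.

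**Assumption 1.** Almost surely, $\sum_{t\in\mathcal V(x)}\alpha_t(x)=\infty$ for every $x\in\mathcal X$.

**Remark 1.** The sum runs over visits, so the assumption is weaker than divergence over transmitted samples. If every pair is visited infinitely often, it holds for any constant rate $\alpha>0$. It then also holds for positive, non-summable rates indexed by the number of earlier visits to the pair, or by the number of its earlier updates. Nothing else is required of the exploration policies.

## 3 Problem Definition

Assumption 1 concerns the rates $\alpha_t$, whereas the iteration (4) is driven by the rates $\eta_t$. When agents withhold samples, $\sum_t\eta_t(x)$ can be finite on a set of pairs that depends on the whole trajectory. The limit may then differ from $Q^*$ and vary from run to run, so there is no known point whose distance to $\hat Q_t$ we could try to contract.

**Problem 1.** Prove that a d-Q system with event-based communication converges, and locate its limit, without first determining which pairs continue to be updated.

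## 4 Convergence of Distributed Q-Learning

We start from an elementary property of averages, which applies both to the table entries and to the triggering signals.

**Lemma 1.** Let $q_{t+1}=(1-\eta_t)q_t+\eta_th_t+e_t$ be a real recursion in which $\eta_t\in[0,1]$, the sequence $(h_t)$ is bounded, and the series $\sum_te_t$ converges. If $\sum_t\eta_t<\infty$, then $q_t$ converges. If $\sum_t\eta_t=\infty$, then
$$
\liminf_t h_t\le\liminf_t q_t\le\limsup_t q_t\le\limsup_t h_t.
$$

*Proof.* Given in Appendix A.

A table entry therefore either settles, or oscillates no more than its target. The targets oscillate at most $\gamma$ times as much as the table does, so no oscillation is possible. The next lemma makes this precise, for any rule that decides which samples are sent.

**Lemma 2.** Consider a d-Q system, and let $H$ be the Bellman operator of any transition function. Fix a sample path on which the series with terms
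$$
e_t(x):=\eta_t(x)\big(\Phi_t(x)-H\hat Q_t(x)\big) \tag{6}
$$
converges for every $x$. Then $\hat Q_t$ converges to a limit $\hat Q_\infty$, and $H\hat Q_\infty(x)=\hat Q_\infty(x)$ for every $x$ with $\sum_t\eta_t(x)=\infty$.

*Proof.* Given in Appendix A.

### 4.1 Event Based Communication

We recall the trigger of [8], which has parameters $\beta\in(0,1)$, $\rho\in[0,1]$ and $\epsilon\ge0$. Each agent keeps a moving average of its absolute TD errors,
$$
L_i(t+1)=(1-\beta)L_i(t)+\beta|\hat\Delta_t(u_i)|,\qquad L_i(0)=0, \tag{7}
$$
and transmits at time $t$ exactly when
$$
|\hat\Delta_t(u_i)|\ge\max\{\rho L_i(t),\epsilon\}. \tag{8}
$$
A d-Q system with this rule is called an *EBd-Q* system.

### 4.2 Deterministic MDPs

With deterministic transitions, every target observed at $x$ equals $H_P\hat Q_t(x)$. The terms (6) then vanish for $H=H_P$, and the analysis involves no probability.

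**Theorem 1.** In an EBd-Q system on a deterministic MDP, $\hat Q_t$ converges on every sample path to a limit $\hat Q_\infty$. If $\rho<1$ and Assumption 1 holds, then a.s.
$$
\|\hat Q_\infty-Q^*\|_\infty\le\frac{\epsilon}{1-\gamma}.
$$

*Proof.* Given in Appendix A.

This is Theorem 1 of [8], with the same $\mathcal K_\infty$ function $f(\epsilon)=\epsilon/(1-\gamma)$. It includes $\epsilon=0$, where the limit is $Q^*$, and it does not require square-summable rates.

**Remark 2.** The statement in [8] also allows $\rho=1$, although its proof uses $1-\beta(1-\rho)<1$. If the conditions of [17] are imposed on visits, the error bound is false at $\rho=1$ for every $f\in\mathcal K_\infty$ (Example 1). If they are imposed on transmitted samples, then (3) and Lemma 2 give $\hat Q_\infty=Q^*$ for all $\rho\in[0,1]$. The endpoint is therefore settled under both readings.

### 4.3 Stochastic MDPs

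With random transitions, the trigger favours some successor states over others. This bias is modelled in [8] through the finite set $\mathcal P_P$ of transition functions obtained from $P$ by deleting transitions and renormalising. Assumption 2 of that work says that, at each step, the learned samples follow $\hat P\in\mathcal P_P$ with a fixed probability $v_{\hat P}$. The proofs there use this conditionally on the past, with the coefficients of the current update treated as known. We write it out in that form.

**Assumption 2.** There are a probability vector $v$ on $\mathcal P_P$ and a filtration $(\mathcal F_t)$ such that $\hat Q_t$, $\alpha_t$, $n_t$ and $\mathcal N_t$ are $\mathcal F_t$-measurable and, on the event $i\in\mathcal N_t(s,a)$,
$$
\Pr[s_i'=s'\mid\mathcal F_t]=\tilde P_{ss'}(a):=\sum_{\hat P\in\mathcal P_P}v_{\hat P}\,\hat P_{ss'}(a).
$$

A mixture of transition functions is a transition function, so $H_{\tilde P}$ has a unique fixed point $\tilde Q$.

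**Theorem 2.** Consider an EBd-Q system with any $\rho\in[0,1]$ and $\epsilon\ge0$ that satisfies Assumption 2. Suppose that a.s., for every $x$,
$$
\sum_{t\in\mathcal T(x)}\alpha_t(x)=\infty\qquad\text{and}\qquad\sum_{t\in\mathcal T(x)}\alpha_t(x)^2<\infty. \tag{9}
$$
Then $\hat Q_t\to\tilde Q$ a.s.

*Proof.* Given in Appendix A.

**Remark 3.** This is Theorem 2 of [8], and (9) states the conditions of [17] for the samples that are learned. The model in [8] represents the trigger purely as a change of transition function, so it does not distinguish visits from learned samples. Once they are distinguished, divergence over visits alone is not enough (Example 2).

## 5 Examples

Three systems clarify the hypotheses above and the gap in the earlier argument. Each has one agent, one action and $\hat Q_0=0$.

**Example 1 (the endpoint $\rho=1$).** Take one state, $r=1$ and $\rho=1$, with any $\beta$, $\gamma$, $\epsilon$ and learning rates. The TD error is $D_t=(1-\gamma)(Q^*-\hat Q_t)$, and $D_0=1$. A transmission multiplies it by $1-\alpha_t(1-\gamma)\ge\gamma$, so it stays positive.

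If the agent is silent at time $t$, then $D_t<\epsilon$ or $D_t<L(t)$. The same inequality holds at time $t+1$, because $D_{t+1}=D_t$ and $L(t+1)-D_t=(1-\beta)(L(t)-D_t)$. Hence a silent agent stays silent forever.

While the agent transmits, $D_t\ge L(t)$, so $L$ does not decrease. Since $D_0=1$ and $L(1)=\beta$, every transmitted error is at least $\beta$. It follows that $D_t\ge\gamma\beta$, that is,
$$
Q^*-\hat Q_t\ge\frac{\gamma\beta}{1-\gamma}\qquad\text{for all }t.
$$
The right side does not depend on $\epsilon$, so no error bound that vanishes with $\epsilon$ can hold.

**Example 2 (sharpness).** Take one state and a reward $0<r<\epsilon$. Nothing is ever transmitted, and the error remains $r/(1-\gamma)$. Letting $r$ increase to $\epsilon$ shows that the bound in Theorem 1 cannot be improved. Assumption 2 holds here with $\tilde P=P$, so the divergence in (9) cannot be replaced by Assumption 1.

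**Example 3 (growth of the residual).** Take two states that the action exchanges, with $r\equiv1$ and $\epsilon\le1$. The first sample is transmitted. If its rate is $\alpha>0$, the residual $H_P\hat Q_t-\hat Q_t$ changes from $(1,1)$ to $(1-\alpha,\,1+\gamma\alpha)$. Its sup-norm increases, whereas the proof of Theorem 1 in [8] uses a decrease by the factor $1-\alpha(1-\gamma)$.

## 6 Discussion

Both convergence guarantees for EBd-Q follow from comparing the upper and lower limits of the iterates. The existence of the limit does not depend on the form of the trigger. In the deterministic case, the error bound uses only that each agent's threshold eventually stays a fixed distance below the largest limiting residual, whenever that residual exceeds $\epsilon$. Any other trigger with this property has the same guarantee.

For stochastic MDPs, Assumption 2 remains a hypothesis, as it is in [8]. We have not determined when the rule (8) satisfies it. Lemma 2 shows that it can be replaced by the pathwise convergence of the series (6) for some transition function, which may be a useful starting point for that question.

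## References

[1] G. Barles and B. Perthame. 1987. Discontinuous solutions of deterministic optimal stopping time problems. *RAIRO Modélisation Mathématique et Analyse Numérique* 21, 557–579.

[2] G. Barles and P. E. Souganidis. 1991. Convergence of approximation schemes for fully nonlinear second order equations. *Asymptotic Analysis* 4, 271–283.

[3] D. Belomestny, A. Gasnikov, E. Gladin, A. Naumov, A. Rubtsov, Y. Sapronov, D. Tiapkin, and N. Yudin. 2026. Mathematical methods of reinforcement learning. arXiv:2607.06935.

[4] V. S. Borkar and S. P. Meyn. 2000. The O.D.E. method for convergence of stochastic approximation and reinforcement learning. *SIAM Journal on Control and Optimization* 38, 447–469.

[5] G. D. Er and M. Muehlebach. 2024. Event-based federated Q-learning. *ICML Workshop on Foundations of Reinforcement Learning and Control*.

[6] A. Gosavi. 2006. Boundedness of iterates in Q-learning. *Systems & Control Letters* 55, 347–349.

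[7] T. Jaakkola, M. I. Jordan, and S. P. Singh. 1994. On the convergence of stochastic iterative dynamic programming algorithms. *Neural Computation* 6, 1185–1201.

[8] D. Jarne Ornia and M. Mazo Jr. 2021. Event-based communication in distributed Q-learning. arXiv:2109.01417.

[9] R. L. Karandikar and M. Vidyasagar. Recent advances in stochastic approximation with applications to optimization and fixed point problems. arXiv:2109.03445.

[10] H. J. Kushner and D. S. Clark. 1978. *Stochastic Approximation Methods for Constrained and Unconstrained Systems*. Springer.

[11] L. Li and M. L. Littman. 2008. Prioritized sweeping converges to the optimal value function. Technical report, Rutgers University.

[12] A. Nair et al. 2015. Massively parallel methods for deep reinforcement learning. arXiv:1507.04296.

[13] H. Pham and T. Dam. 2026. Spectral prioritized sweeping in nonstationary reinforcement learning. arXiv:2609.06186.

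[14] M. T. Regehr and A. Ayoub. 2021. An elementary proof that Q-learning converges almost surely. arXiv:2108.02827.

[15] P. Tabuada. 2007. Event-triggered real-time scheduling of stabilizing control tasks. *IEEE Transactions on Automatic Control* 52, 1680–1685.

[16] J. N. Tsitsiklis. 1994. Asynchronous stochastic approximation and Q-learning. *Machine Learning* 16, 185–202.

[17] C. J. C. H. Watkins and P. Dayan. 1992. Q-learning. *Machine Learning* 8, 279–292.

[18] D. Williams. 1991. *Probability with Martingales*. Cambridge University Press.

## A Technical Proofs

**Proof of Lemma 1.** Add the tail $\sum_{k\ge t}e_k$, which tends to $0$, to both $q_t$ and $h_t$. The new sequences satisfy the recursion without $e_t$, so we may assume $e_t=0$. Then $q_t$ is a convex combination of $q_0,h_0,\dots,h_{t-1}$, and is bounded.

If $\sum_t\eta_t<\infty$, the increments $\eta_t(h_t-q_t)$ are absolutely summable, so $q_t$ converges. Otherwise, take any $c>\limsup_th_t$ and a time $T$ with $h_t\le c$ for $t\ge T$. For these $t$ we have $q_{t+1}-c\le(1-\eta_t)(q_t-c)$, hence
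$$
q_t-c\le(q_T-c)\prod_{k=T}^{t-1}(1-\eta_k)\longrightarrow0.
$$
Thus $\limsup_tq_t\le\limsup_th_t$. Changing signs gives the lower bound. ∎

**Proof of Lemma 2.** Let $\overline Q:=\limsup_t\hat Q_t$ and $\underline Q:=\liminf_t\hat Q_t$, which are finite by (5). As $\mathcal X$ is finite, for each $\delta>0$ we eventually have $\underline Q-\delta\le\hat Q_t\le\overline Q+\delta$. By (1), therefore,
$$
H\underline Q\le\liminf_tH\hat Q_t\le\limsup_tH\hat Q_t\le H\overline Q.
$$
By (4) and (6), Lemma 1 applies to $q_t=\hat Q_t(x)$ and $h_t=H\hat Q_t(x)$. If $\sum_t\eta_t(x)<\infty$, it gives $\underline Q(x)=\overline Q(x)$. If $\sum_t\eta_t(x)=\infty$, it gives
$$
H\underline Q(x)\le\underline Q(x)\le\overline Q(x)\le H\overline Q(x). \tag{10}
$$
Consequently
$$
\|\overline Q-\underline Q\|_\infty\le\|H\overline Q-H\underline Q\|_\infty\le\gamma\|\overline Q-\underline Q\|_\infty.
$$
So $\overline Q=\underline Q=:\hat Q_\infty$, and (10) becomes $H\hat Q_\infty(x)=\hat Q_\infty(x)$. ∎

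**Proof of Theorem 1.** Take $H=H_P$. The terms (6) vanish, so $\hat Q_t\to\hat Q_\infty$ by Lemma 2. Let $m:=\|H\hat Q_\infty-\hat Q_\infty\|_\infty$, and let $x$ be a pair attaining this norm. Each TD error is a coordinate of $H\hat Q_t-\hat Q_t$, so Lemma 1 applied to (7) gives $\limsup_tL_i(t)\le m$ for every $i$.

Now let $\rho<1$, and fix a path on which the sums in Assumption 1 diverge. Suppose that $m>\epsilon$. The absolute TD error at $x$ tends to $m>\max\{\rho m,\epsilon\}$, so by (8) every sufficiently late visit to $x$ is transmitted. Then $\sum_t\eta_t(x)=\infty$ by (3), and Lemma 2 gives $m=0$, a contradiction. Hence $m\le\epsilon$, and
$$
\|\hat Q_\infty-Q^*\|_\infty\le m+\|H\hat Q_\infty-HQ^*\|_\infty\le\epsilon+\gamma\|\hat Q_\infty-Q^*\|_\infty.
$$
Rearranging gives the bound. ∎

**Proof of Theorem 2.** Take $H=H_{\tilde P}$ in (6) and fix $x$. By Assumption 2, every target transmitted at $x$ has conditional mean $H\hat Q_t(x)$, so $E[e_t(x)\mid\mathcal F_t]=0$. Also, $e_t(x)$ is $\mathcal F_{t+1}$-measurable by (4), and $|e_t(x)|\le2M\eta_t(x)$ by (5). For each integer $K\ge1$, the variables
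$$
d_t:=e_t(x)\,\mathbf 1\Big\{\sum_{k\le t}\eta_k(x)^2\le K\Big\}
$$
are therefore martingale differences with $\sum_td_t^2\le4M^2K$, so $\sum_td_t$ converges a.s.

By (3) and (9), almost every path has a $K$ for which $d_t=e_t(x)$ for all $t$. Thus Lemma 2 applies a.s. Again by (3) and (9), $\sum_t\eta_t(x)=\infty$ for every $x$. The limit is therefore a fixed point of $H_{\tilde P}$, and equals $\tilde Q$. ∎
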